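# Optimal multistage nearest neighbor rules: six stages are best possible, seven are not

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close to the Bayes error rate a classifier can be guaranteed to come if it reads, on average, at most $k$ training labels per decision. The sample is i.i.d. from a mixture of $s$ univariate densities, the loss is 0–1, and labels may not be preprocessed free of charge. Let $C_s(k)$ be the best distribution-free bound on the ratio of the limiting error rate to the Bayes error rate. We show that the $m$-stage rank nearest neighbor rule, reading one label at its last stage, is optimal for its budget if and only if $m=1$, or $s=2$ and $m\le6$. We find $C_2(k)$ exactly for $1\le k\le125/32$. We also prove that there is a constant $\gamma$, with $0.275<\gamma<0.2785$, such that $C_s(k)\ge1+\gamma/\sqrt k$ for all $s\ge2$ and $k\ge1$, and $C_2(k)=1+(\gamma+o(1))/\sqrt k$ as $k\to\infty$. The corresponding two-class constant for the $k$-NN rule is $0.3399$.

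*Keywords:* Bayes error rate; Cover–Hart inequality; Rank nearest neighbor; Sequential test; Lower bound

## 1. Introduction

Let $(Z,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be i.i.d., where $Y\in\{1,\ldots,s\}$ is a class label and $Z$ has a density $g$ on $\mathbb R$. Write $\eta(z)=(\eta_1(z),\ldots,\eta_s(z))$ for the posterior probabilities. A classifier guesses $Y$ from $Z$ and the training sample. Its total probability of misclassification (TPMC), $R_n$, is at least the Bayes error rate $R^*=\mathrm E(1-\max_i\eta_i(Z))$.

Cover and Hart (1967) showed that the limiting TPMC of the 1-NN rule is at most $2R^*$. For two classes and odd $k$, Devroye (1981) showed that the best such factor for the $k$-NN rule is $1+(0.3399\ldots+o(1))/\sqrt k$. A different way to use more neighbors is to consult them only when needed. Das Gupta and Lin (1980) studied such a rule for two populations, starting from a rank rule of Anderson (1966). Bagui and Pal (1995) extended it to $s$ populations as the $m$-stage univariate rank nearest neighbor ($m$-URNN) rule.

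***m*-URNN Algorithm**

1. For $j=1,\ldots,m-1$, read the labels of the $j$th left and $j$th right neighbors of $Z$. If they agree, output that label and exit.
2. Read the label of one of the two $m$th neighbors and output it.

Bagui and Pal read both labels at stage $m$ and break a tie arbitrarily. Choosing the side first gives the same limiting TPMC and saves a label, so we use this form. They are concerned with the decrease of the TPMC in $m$, and they compare the rule with the $m$-NN and $2m$-NN rules by appeal to the average number of neighbors it uses. This suggests asking what the best rule is for a given average.

We allow a classifier to see $Z,X_1,\ldots,X_n$, to randomize, and to read training labels one at a time, in any order. It may choose its next action from everything it has seen. Let $N_n$ be the number of labels it reads. The classifier has *budget* $k$ and *constant* $C$ if, for every distribution as above,
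$$\limsup_n \mathrm EN_n\le k,\qquad \limsup_n R_n\le CR^*. \tag{1}$$
Let $C_s(k)$ be the infimum of the constants of classifiers with budget $k$. Every label that influences a decision is counted, so preprocessing such as editing (Wilson, 1972) is not free. A classifier is *optimal* if it has constant $C_s(k)$, where $k$ is its smallest budget.

The closest earlier work is in sequential analysis. Kiefer and Weiss (1957) minimized the maximum expected sample size of a test subject to error bounds at two fixed alternatives. Weiss (1962) treated the symmetric Bernoulli case and Lai (1973) the normal case, and Novikov et al. (2021) give numerical Bernoulli solutions. We borrow the Lagrange multiplier approach and the use of the fair coin as the most costly case. In (1), however, the error must be controlled at all alternatives at once. Adusumilli (2025) obtains minimax threshold rules in a diffusion limit, with regret and sampling cost added at the same parameter value. Kalman and Moscovich (2026) compute optimal stopping rules for reproducing the vote of a finite ensemble. Balsubramani et al. (2019) choose the number of neighbors adaptively and study convergence to $R^*$. We know of no earlier determination of $C_s(k)$ for any $k>1$.

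In Section 2 we reduce (1) to a stopping problem. In Section 3 we show that for two populations the $m$-URNN rule is optimal exactly when $m\le6$. Section 4 gives the lower bound $1+\gamma/\sqrt k$ and shows that it is asymptotically attained for two populations. In Section 5 we show that for $s\ge3$ the $m$-URNN rule is optimal only when $m=1$. Section 6 concludes.

## 2. Limiting TPMC under a label budget

A *stream rule* $\delta$ reads i.i.d. labels with an unknown law $\eta$, stops at a possibly randomized time $N$, and outputs a class $D$. Put
$$p=\max_i\eta_i,\qquad q=1-p,\qquad Q=\sum_i\eta_i^2.$$
The *regret* of $\delta$ is $\rho_\delta(\eta)=\mathrm E_\eta(p-\eta_D)$. Let $K(\delta)=\sup_\eta\mathrm E_\eta N$, and let $C(\delta)$ be the least $C$ such that $\rho_\delta\le(C-1)q$ for all $\eta$. We consider only rules with $K(\delta)<\infty$. If $C(\delta)<\infty$, then $N\ge1$ almost surely, since $\rho_\delta$ must vanish whenever $q=0$.

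A *mixture* chooses among several rules by an initial random draw. Its regret and mean cost are the corresponding averages.

**Lemma 2.1.** *For $\ell\ge32$, the plurality vote of $\ell$ labels has $C(\delta)\le1+\sqrt{8/\ell}$, whatever $s$ is.*

**Proof.** Let $\hat\eta$ be the vector of empirical frequencies, and suppose $\eta_1=p$. Since $\hat\eta_D\ge\hat\eta_1$,
$$\rho_\delta\le \mathrm E(\hat\eta_D-\eta_D)\le \mathrm E\|\hat\eta-\eta\|_2\le\sqrt{(1-Q)/\ell}\le\sqrt{2q/\ell}.$$
This suffices if $q\ge1/4$. Otherwise Chebyshev's inequality gives $\rho_\delta\le\mathrm P(\hat\eta_1\le1/2)\le16q/\ell\le q\sqrt{8/\ell}$. □

**Lemma 2.2.** *A stream rule with bounded $N$, applied to the rank neighbors of $Z$ taken alternately from the left and right, has smallest budget $K(\delta)$ and smallest constant $C(\delta)$. Moreover,*
$$C_s(k)=\inf\{C(\delta):K(\delta)\le k\}.$$

**Proof.** The first part is the argument of Stone (1977). Let $X'$ be the $j$th neighbor of $Z$ on a fixed side. It exists with probability tending to one, and it converges to $Z$ in probability. The points $Z,X_1,\ldots,X_n$ are exchangeable, and each is the $j$th neighbor on that side of at most one other. Hence $\mathrm E[f(X');X'\text{ exists}]\le\mathrm Ef(Z)$ for $f\ge0$. Approximating $\eta$ in $L^1(g)$ by bounded continuous functions now shows that $\eta(X')-\eta(Z)\to0$ in probability.

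The labels of a fixed number of neighbors can therefore be coupled, with probability tending to one, to an i.i.d. stream with law $\eta(Z)$. Thus
$$\mathrm EN_n\to\mathrm E[\mathrm E_{\eta(Z)}N],\qquad R_n\to R^*+\mathrm E\rho_\delta(\eta(Z)).$$
So $K(\delta)$ and $C(\delta)$ are valid in (1), and constant posteriors show that nothing smaller is.

If $N$ is unbounded, cut the rule off after $\ell$ labels and output their plurality. By Lemma 2.1 this adds at most $\sqrt{8/\ell}$ to $C(\delta)$. Hence $C_s(k)$ is at most the stated infimum.

Conversely, suppose a classifier satisfies (1). Let the features be uniform on $[0,1]$ and independent of the labels, which have law $\eta$. Each label read is then a fresh draw from $\eta$. For each $n$ the classifier is a stream rule, with the features serving as randomization.

A stream rule is specified by countably many probabilities, namely those of each action after each finite word. Choose a subsequence along which all of them converge. By Fatou's lemma, the limiting rule satisfies $\mathrm E_\eta N\le k$ and $\rho_\delta(\eta)\le(C-1)q$ for every $\eta$. □

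Restricting $\eta$ to two classes shows that $C_s(k)\ge C_2(k)$.

Let $A_m$ be the stream rule corresponding to the $m$-URNN rule. It reads up to $m-1$ pairs, stops at the first pair that agrees, and otherwise outputs one further label. Its mean cost is
$$\mathrm E_\eta N=2\sum_{j=0}^{m-2}(1-Q)^j+(1-Q)^{m-1}. \tag{2}$$
For $m\ge2$ this is maximal only at the uniform law, and it is always less than $2s$.

**Lemma 2.3.** *Suppose $K(\delta),K(\delta')\le k$, and that $\rho_\delta/q$ and $\rho_{\delta'}/q$ extend continuously to the simplex. If $\rho_{\delta'}/q<\rho_\delta/q$ at every maximizer of $\rho_\delta/q$, then $C_s(k)<C(\delta)$.*

**Proof.** Use $\delta'$ with probability $\varepsilon$ and $\delta$ otherwise. On an open set containing the maximizers, this lowers the ratio. On the compact complement, $\rho_\delta/q$ is bounded away from its maximum. A small $\varepsilon>0$ therefore lowers the maximum. □

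**Remark 2.1.** For $s\ge3$ we do not use the formula in Theorem 2.3 of Bagui and Pal (1995). It passes a stage with probability $2\eta_l(1-\eta_l)$ in place of $1-Q$. For three equal posteriors and $m=2$, the resulting class probabilities sum to $7/9$. For $s=2$ their formula agrees with (5) below.

## 3. Optimality of the *m*-stage rule for two populations

Write the labels as $\pm1$, let $\mathrm P_\theta$ give them mean $\theta$, and let $S_i$ be the sum of the first $i$ labels. For $0<\theta<1$ put
$$\lambda=1-\theta^2,\qquad t=\frac{1+\theta}{1-\theta},\qquad \beta=\tfrac12\ln t.$$
Let $e=\frac12[\mathrm P_\theta(D=-1)+\mathrm P_{-\theta}(D=1)]$. The average of $\rho_\delta/q$ at $\theta$ and $-\theta$ is
$$\Delta_\delta(\theta)=(t-1)e=\frac{2\theta e}{1-\theta}.$$
Thus $C(\delta)\ge1+\sup_\theta\Delta_\delta(\theta)$, with equality for rules that treat the two labels symmetrically.

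The next lemma expresses the value of a rule through the tied votes at which it continues when the coin is fair.

**Lemma 3.1.** *Let $a_j=\mathrm P_0(N>2j,\ S_{2j}=0)$. Then*
$$G(N):=\mathrm E_0\big[\lambda^{N/2}\sinh(\beta|S_N|)\big]=\theta\sum_{j\ge0}a_j\lambda^j \tag{3}$$
*and*
$$\Delta_\delta(\theta)\ge\frac{\theta\,(1-G(N))}{1-\theta}. \tag{4}$$
*Equality holds in (4) if $D$ is the sign of $S_N$ whenever $S_N\ne0$.*

**Proof.** The likelihood ratio of $\mathrm P_{\pm\theta}$ to $\mathrm P_0$ after $i$ labels is $\lambda^{i/2}\exp(\pm\beta S_i)$. Hence $1-2e=\mathrm E_0[D\lambda^{N/2}\sinh(\beta S_N)]$, which gives (4) and the equality case.

Put $M_i=\lambda^{i/2}\sinh(\beta|S_i|)$. Since $\sqrt\lambda\cosh\beta=1$ and $\sqrt\lambda\sinh\beta=\theta$, the conditional mean of $M_{i+1}-M_i$ under $\mathrm P_0$ is $\theta\lambda^{i/2}I_{[S_i=0]}$. So $\mathrm E_0M_{\min(N,i)}=\theta\sum_{2j<i}a_j\lambda^j$. Finally,
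$$\mathrm E_0[M_i;N>i]\le\tfrac12[\mathrm P_\theta(N>i)+\mathrm P_{-\theta}(N>i)]\to0,$$
which proves (3). □

For $A_m$ we have $a_j=2^{-j}$ when $j<m$, and $a_j=0$ otherwise. By (2), its budget is $k_m=4-3\cdot2^{1-m}$. Writing $x=\lambda/2$ and $\Delta_m=\Delta_{A_m}$, Lemma 3.1 gives
$$\Delta_m(\theta)=\frac{\theta(1-\theta)+\theta^2(1+\theta)x^{m-1}}{1+\theta^2}. \tag{5}$$
Differentiating,
$$(1+\theta^2)^2\Delta_m'=(1-2\theta-\theta^2)(1+\theta^2x^{m-1})+\theta(1+\theta)(1+\theta^2)x^{m-2}(1-m\theta^2). \tag{6}$$

**Theorem 3.1.** *Let $2\le m\le6$, $0\le w\le1$ and $k=(1-w)k_{m-1}+wk_m$. Then*
$$C_2(k)=1+\max_{0\le\theta\le1}\big[(1-w)\Delta_{m-1}(\theta)+w\Delta_m(\theta)\big]. \tag{7}$$
*In particular, for two populations the $m$-URNN rule is optimal for $1\le m\le6$.*

**Proof.** The mixture of $A_{m-1}$ and $A_m$ with weights $1-w$ and $w$ attains the right side of (7). Let $\delta$ be any rule with $K(\delta)\le k$ and $C(\delta)<\infty$, so that $a_0=1$. Define
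$$o_j=\mathrm P_0(N>2j-1,\ |S_{2j-1}|=1),\qquad b_j=\mathrm P_0(N>2j,\ |S_{2j}|=2).$$
Following one step of the walk gives $2a_j\le o_j\le a_{j-1}+b_{j-1}/2$ for $j\ge1$, where $b_0=0$. Put $z_j=(a_j-a_{j-1}/2)_+$. Then $z_1=0$ and $b_{j-1}\ge4z_j$. Therefore
$$k\ge\mathrm E_0N\ge1+\sum_{j\ge1}(o_j+a_j+b_j)\ge1+3\sum_{j\ge1}a_j+4\sum_{i\ge2}z_i.$$
Also, by induction,
$$a_j\le2^{-j}+\sum_{i=2}^j2^{i-j}z_i.$$

Combining these bounds, and dropping the nonpositive terms with $j\ge m-1$, we get
$$\begin{aligned}
\sum_{j\ge1}a_j\lambda^j-\frac{\lambda^{m-1}}3(k-1)
&\le\sum_{j=1}^{m-2}a_j(\lambda^j-\lambda^{m-1})-\frac43\lambda^{m-1}\sum_i z_i\\
&\le\sum_{j=1}^{m-2}2^{-j}(\lambda^j-\lambda^{m-1})+\lambda^{m-1}\Big(L_m(\lambda)-\frac43\Big)\sum_i z_i,
\end{aligned}\tag{8}$$
where
$$L_m(\lambda)=\sum_{j=2}^{m-2}2^{2-j}(\lambda^{j+1-m}-1).$$
In the last step we used that the coefficient of $z_i$ is largest for $i=2$.

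For the mixture, all $z_i$ vanish and equality holds throughout (8). By Lemma 3.1, therefore,
$$\Delta_\delta(\theta)\ge(1-w)\Delta_{m-1}(\theta)+w\Delta_m(\theta)\quad\text{whenever }L_m(\lambda)\le4/3. \tag{9}$$
For $m=2,3$ we have $L_m=0$, and (7) follows.

Let $m\in\{4,5,6\}$ and $\theta^2>1/(m-1)$. Then $1-2\theta-\theta^2<0$, so (6) shows that $\Delta_{m-1}$ and $\Delta_m$ are both decreasing. The maximum in (7) is thus attained at some $\theta>0$ with $\lambda\ge(m-2)/(m-1)$. Now $L_m$ is decreasing, and
$$L_4(2/3)=\frac12,\qquad L_5(3/4)=\frac{17}{18},\qquad L_6(4/5)=\frac{83}{64}.$$
All three values are below $4/3$. So (9) holds at the maximizer, which proves (7). □

Table 1
Optimal constants for two populations, rounded to four decimals

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $k_m$ | 1 | 5/2 | 13/4 | 29/8 | 61/16 | 125/32 |
| $C_2(k_m)$ | 2 | 1.3156 | 1.2447 | 1.2220 | 1.2132 | 1.2096 |

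From the seventh stage on, it is more profitable to question an early agreement than to pursue a long run of ties.

**Theorem 3.2.** *For two populations and every $m\ge7$, the $m$-URNN rule is not optimal.*

**Proof.** We first locate the maximizers of $\Delta_m$. For $0\le\theta\le0.4$, the first term on the right of (6) is at least $0.04$. The second is at least $-0.65\cdot2^{2-m}\cdot0.16m>-0.023$. Also $\Delta_m(1)=0$. So all maximizers lie in $(0.4,1)$, where $\lambda<0.84$.

Define a rule $B$ as follows. If the first two labels disagree, it acts as $A_m$. If they agree, it reads a third, and it reads a fourth if the third is different. If now $S_4=0$, it runs $A_5$ on fresh labels. Otherwise it outputs the majority label.

Under $\mathrm P_\theta$, the extra cost of $B$ over $A_m$ is
$$1-\frac\lambda4+\frac{\lambda^2}8\,\mathrm E_\theta N(A_5),$$
where $N(A_5)$ is the number of labels read by $A_5$. The cost of $A_m$ is a polynomial in $\lambda$ with nonnegative coefficients and linear term $\lambda$. Hence the cost of $B$ is largest at $\theta=0$, and
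$$K(B)=k_m+\frac34+\frac{k_5}8=k_m+\frac{157}{128}.$$

Passing from $A_m$ to $B$ increases $a_j$ by $2^{-j-1}$ for $2\le j\le6$. Put $y=1/\lambda$. For $\lambda<0.84$ we have $y>1.19$, so $\sum_j a_j\lambda^j$ increases by
$$\frac{\lambda^6}{128}(16y^4+8y^3+4y^2+2y+1)>\frac{54\lambda^6}{128}>\frac{\lambda^6}3\,(K(B)-k_m).$$
Passing from $A_m$ to $A_6$ decreases the same sum by
$$\sum_{j=6}^{m-1}2^{-j}\lambda^j\le\frac{\lambda^6}3\,(k_m-k_6).$$

Let $\delta'$ be the mixture of $B$ and $A_6$ with budget $k_m$. All these rules output the sign of $S_N$, so Lemma 3.1 gives $\Delta_{\delta'}<\Delta_m$ on $(0.4,1)$. Their error probabilities are polynomials that vanish at $\theta=1$, so the ratios extend continuously. Lemma 2.3 completes the proof. □

**Remark 3.1.** The possible gain is small. As $m\to\infty$, we have $k_m\to4$ and $C(A_m)\to(1+\sqrt2)/2=1.2071\ldots$. Mixing shows that $C_2$ is convex, so Theorem 3.1 gives
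$$C_2(4)\ge2C_2(k_6)-C_2(k_5)>1.206.$$

## 4. The best constant for large budgets

The next lemma compares different budgets. It will turn an asymptotic lower bound into one valid for every $k$.

**Lemma 4.1.** *For $k\ge1$ and every positive integer $d$,*
$$C_2(kd^2)-1\le\frac{C_2(k)-1}d.$$

**Proof.** Let $K(\delta)\le k$ and $C(\delta)<\infty$. By mixing $\delta$ with its mirror image, we may assume it is symmetric. Write $e(t)$ for its error probability at odds $t$.

Cut the stream into successive blocks, each ending when its sum first reaches $\pm d$, and feed the signs of the block sums to $\delta$. By the gambler's ruin formulas, these signs are i.i.d. with odds $t^d$. A block has mean length $d\tanh(d\beta)/\tanh\beta\le d^2$, and mean length $d^2$ at $\theta=0$. By Wald's identity the new rule has budget $kd^2$. Bernoulli's inequality gives
$$(t-1)e(t^d)\le\frac1d(t^d-1)e(t^d)\le\frac{C(\delta)-1}d. \qquad □$$

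We also need an elementary inequality.

**Lemma 4.2.** *With $c=0.0535$, for $0\le u\le1$,*
$$\sinh^2\sqrt u\le(c+2u/3)\cosh\sqrt{2u}.$$

**Proof.** Expand the right side minus the left side in powers of $u$. The first four coefficients are $c$, $c-\frac13$, $\frac c6+\frac13$ and $\frac c{90}+\frac1{15}$. For $j\ge4$, the coefficient of $u^j$ is at least
$$\frac{2^{j-1}}{(2j)!}\Big(\frac43j(2j-1)-2^j\Big).$$
This exceeds $0.004$ for $j=4$ and is positive for $j=5,6$. The negative parts for $j\ge7$ total less than $10^{-6}$. So the terms of degree at least four have a nonnegative sum on $[0,1]$.

Since $u(u-0.37)^2\ge0$, the difference is at least
$$0.0535-0.28u+0.342u^2+0.067u^3\ge0.0535-0.2892u+0.3915u^2.$$
The last quadratic has negative discriminant. □

Let $\gamma_0=\max_{y>0}y/(1+\exp y)=0.27846\ldots$.

**Theorem 4.1.** *The limit $\gamma=\lim_{k\to\infty}\sqrt k\,(C_2(k)-1)$ exists and satisfies $0.275<\gamma<\gamma_0$. For every $s\ge2$,*
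$$C_s(k)\ge1+\frac\gamma{\sqrt k}\quad(k\ge1),\qquad C_s(k)\le1+\sqrt{\frac8{\lfloor k\rfloor}}\quad(k\ge32).$$

**Proof.** The last inequality is Lemma 2.1. We prove the rest in three steps.

*Existence of the limit.* Fix $k\ge1$, and for large $k'$ take $d=\lfloor\sqrt{k'/k}\rfloor$. Since $C_2$ is nonincreasing, Lemma 4.1 gives
$$\limsup_{k'\to\infty}\sqrt{k'}\,(C_2(k')-1)\le\sqrt k\,(C_2(k)-1).$$
So the limit exists and equals $\inf_{k\ge1}\sqrt k\,(C_2(k)-1)$. Since $C_s\ge C_2$, the lower bound on $C_s(k)$ follows.

*Lower bound on $\gamma$.* Let $k\to\infty$, and put $\theta=0.61/\sqrt k$ and $v=\theta^2k=0.3721$. Take any rule with budget $k$. All $o(1)$ terms below are uniform over such rules.

Let $h=\lceil1/\theta\rceil$, and let $N'$ be the smaller of $N$ and the first time at which $|S_i|=h$. Put $v'=\theta^2\mathrm E_0N'\le v$.

Under $\mathrm P_0$, the process $(h-|S_i|)_+^2$ has drift $1-2h$ when $S_i=0$, and drift at most $1$ elsewhere. It is nonnegative, and it vanishes at time $N'$ if $N'<N$. Optional stopping between $N'$ and $N$ therefore gives
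$$2h\,\mathrm E_0\#\{i:N'\le i<N,\ S_i=0\}\le\mathrm E_0(N-N').$$
By (3),
$$G(N)-G(N')\le(v-v')/2. \tag{10}$$

Define $\alpha>0$ by $\cosh\alpha=1/\lambda$. Then $\lambda^i\cosh(\alpha S_i)$ is a nonnegative $\mathrm P_0$-martingale with mean one. The Cauchy–Schwarz inequality gives
$$G(N')^2\le\mathrm E_0\frac{\sinh^2(\beta S_{N'})}{\cosh(\alpha S_{N'})}.$$
Here $\beta/\theta\to1$, $\alpha/\theta\to\sqrt2$ and $\theta|S_{N'}|\le1+\theta$. Lemma 4.2 and Wald's identity $\mathrm E_0S_{N'}^2=\mathrm E_0N'$ now yield
$$G(N')^2\le c+2v'/3+o(1). \tag{11}$$

The function $\sqrt{c+2v'/3}-v'/2$ is increasing on $[0,v]$, because the square root stays below $2/3$. So (10) and (11) give
$$G(N)\le\sqrt{c+2v/3}+o(1)\le0.54916+o(1).$$
By (4), $\gamma\ge0.61\cdot0.45084>0.275$.

*Upper bound on $\gamma$.* Apply the block construction of Lemma 4.1 to a symmetric rule $\delta$ with finite constant. The new constant is $1+\sup_{t>1}(t^{1/d}-1)e(t)$.

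As $d\to\infty$, $d(t^{1/d}-1)e(t)\to e(t)\ln t$ uniformly on bounded sets. For $d\ge2$ it is at most $2(\sqrt t-1)(C(\delta)-1)/(t-1)$, which tends to zero as $t\to\infty$. Hence the convergence is uniform, and
$$\gamma\le\sqrt{K(\delta)}\,\sup_{t>1}e(t)\ln t. \tag{12}$$

Take $\delta=A_m$. By (5),
$$e(t)=\frac1{1+t^2}+\frac{\theta(\lambda/2)^m}{1+\theta^2}.$$
For $\theta\le0.1$ we have $e(t)\ln t<0.11<\gamma_0/2$. For $\theta\ge0.1$, the first term contributes at most $\gamma_0/2$ to $e(t)\ln t$. The second contributes $O(0.99^m2^{-m})$, since $\lambda\ln t$ is bounded. Thus
$$\gamma\le\sqrt{4-6\cdot2^{-m}}\,\big(\gamma_0/2+o(2^{-m})\big),$$
which is less than $\gamma_0$ for large $m$. □

**Remark 4.1.** The block construction applied to $A_1$ is the symmetric sequential probability ratio test: stop when one class leads by $d$. It has budget $k=d^2$ and constant $1+(\gamma_0+o(1))/\sqrt k$. Its coefficient is within $1.3\%$ of the optimum, but is not optimal. Feeding the same blocks to $A_m$, for a large fixed $m$, does strictly better.

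## 5. Generalization to three or more populations

**Theorem 5.1.** *For $s\ge3$, the $m$-URNN rule is optimal if and only if $m=1$.*

**Proof.** *The case $m=1$.* The regret of $A_1$ is $p-Q\le q$. So its constant is at most $2=C_2(1)\le C_s(1)$.

*The case $m\ge3$.* Suppose $A_m$ reaches its last stage and its first four labels contain exactly three classes. Modify the rule to output the repeated class without reading the last label. Put
$$w_i=\eta_i\sum_{j<l;\ j,l\ne i}\eta_j\eta_l.$$
The modification outputs class $i$ with probability $8(1-Q)^{m-3}\eta_iw_i$. For $i\ne j$,
$$w_i-w_j=(\eta_i-\eta_j)\sum_{l<l';\ l,l'\notin\{i,j\}}\eta_l\eta_{l'}.$$
Hence
$$\sum_i\eta_i^2w_i-Q\sum_i\eta_iw_i=\sum_{i<j}\eta_i\eta_j(\eta_i-\eta_j)(w_i-w_j)\ge0.$$
A fresh label has mean posterior $Q$, so the modification never increases the regret.

It never increases the cost either, and it strictly lowers the cost at the uniform law. That law is the only maximizer of (2), so by compactness the budget strictly decreases. We have $C(A_m)>1$ by (5). Mixing in, with small probability, a plurality vote from Lemma 2.1 whose constant is below $C(A_m)$ now lowers the constant within the original budget.

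*The case $m=2$.* Suppose $\eta_1=p$ and $q>0$. Put $r=\sum_{j\ge2}\eta_j^2/q$ and $u=p-r\in[0,1]$. The regret of $A_1$ is $qu$. That of $A_2$ is $qu-J$, where
$$J=\sum_i\eta_i^3-Q^2=\sum_{i<j}\eta_i\eta_j(\eta_i-\eta_j)^2\ge p\sum_{j\ge2}\eta_j(p-\eta_j)^2\ge pqu^2.$$
Also $r\ge q/(s-1)$, which means $p\ge(1+(s-1)u)/s$. Therefore
$$\rho_{A_2}/q\le u-pu^2\le u-u^2\,\frac{1+(s-1)u}s. \tag{13}$$
For $u>0$, equality holds throughout exactly when $\eta=(r+u,r,\ldots,r)$. The right side is strictly concave on $[0,1]$, increasing at $0$ and decreasing at $3/5$. So every maximizer of $\rho_{A_2}/q$ has this form, with $u>0$ and
$$r=(1-u)/s>2/(5s). \tag{14}$$

Let $A_2^+$ act as $A_2$, except that after three distinct labels it reads a fourth. It outputs the fourth label if that repeats an earlier one, and the third otherwise. This is a truncation of the first-to-repeat rule of Alon et al. (2026). Its extra cost is at most $(s-1)(s-2)/s^2$.

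Given the set $T$ of the first three labels, the gain in mean posterior is
$$\sum_{i\in T}\eta_i^2-\frac13\Big(\sum_{i\in T}\eta_i\Big)^2=\frac13\sum_{i<j;\ i,j\in T}(\eta_i-\eta_j)^2.$$
The set $T$ has probability $6\prod_{i\in T}\eta_i$. Summing over $T$, the regret falls by
$$H=2\sum_{i<j}\eta_i\eta_j(1-\eta_i-\eta_j)(\eta_i-\eta_j)^2\ge0.$$

Let $\delta'$ mix $A_2^+$ and $A_1$ in the ratio $1:\kappa$, where
$$\kappa=\frac{(s-1)(s-2)}{s(2s-1)}<\frac{s-2}{2s}.$$
Then $K(\delta')\le3-1/s=K(A_2)$, and
$$\rho_{\delta'}=\rho_{A_2}-\frac{H-\kappa J}{1+\kappa}.$$
At a maximizer, $J>0$, and (14) gives $H=2(s-2)rJ>\kappa J$.

Finally, as $q\to0$ we have $u\to1$. By (13), the ratios $\rho/q$ of $A_1$, $A_2$ and $A_2^+$ then tend to $1$, $0$ and $0$. They therefore extend continuously to the simplex, and Lemma 2.3 applies. □

## 6. Conclusions

When classifiers are compared by their worst-case mean number of labels read, as in (1), the $m$-URNN rule is optimal exactly when $m=1$, or $s=2$ and $m\le6$. In those cases no other choice of neighbors, weights or stopping rule improves its Cover–Hart constant.

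With two populations and a large budget, the best sequential rule matches the guarantee of the $k$-NN rule with a fraction $(\gamma/0.3399\ldots)^2+o(1)$ of its labels. The limiting saving is between $32\%$ and $35\%$, and no classifier in our model saves more.

We have not found the exact value of $\gamma$, nor $C_2(k)$ for $k>125/32$. For $s\ge3$ we have shown that $C_s(k)-1$ has order $k^{-1/2}$ uniformly in $s$, but we do not know whether its leading coefficient is also $\gamma$.

## References

Adusumilli, K. (2025). How to sample and when to stop sampling: the generalized Wald problem and minimax policies. *Rev. Econom. Stud.*, accepted manuscript.

Alon, B., D. Alon and L. Wolf (2026). First-to-repeat sampling (F2R): adaptive majority voting at a fraction of the cost. arXiv:2612.08857.

Anderson, T.W. (1966). Some nonparametric multivariate procedures based on statistically equivalent blocks. In: P.R. Krishnaiah, Ed., *Multivariate Analysis*. Academic Press, New York.

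Bagui, S.C. and N.R. Pal (1995). A multistage generalization of the rank nearest neighbor classification rule. *Pattern Recognition Lett.* 16, 601–614.

Balsubramani, A., S. Dasgupta, Y. Freund and S. Moran (2019). An adaptive nearest neighbor rule for classification. arXiv:1905.12717.

Cover, T.M. and P.E. Hart (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 21–27.

Das Gupta, S. and H.E. Lin (1980). Nearest neighbor rules for statistical classification based on ranks. *Sankhyā A* 42.

Devroye, L. (1981). On the asymptotic probability of error in nonparametric discrimination. *Ann. Statist.* 9, 1320–1327.

Kalman, J. and A. Moscovich (2026). Optimized sequential testing for binary ensemble classifiers. arXiv:2606.15237.

Kiefer, J. and L. Weiss (1957). Some properties of generalized sequential probability ratio tests. *Ann. Math. Statist.* 28, 57–74.

Lai, T.L. (1973). Optimal stopping and sequential tests which minimize the maximum expected sample size. *Ann. Statist.* 1, 659–673.

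Novikov, A., A. Novikov and F. Farkhshatov (2021). A computational approach to the Kiefer–Weiss problem for sampling from a Bernoulli population. arXiv:2110.04802.

Stone, C.J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–620.

Weiss, L. (1962). On sequential tests which minimize the maximum expected sample size. *J. Amer. Statist. Assoc.* 57, 551–566.

Wilson, D.L. (1972). Asymptotic properties of nearest neighbor rules using edited data. *IEEE Trans. Systems Man Cybernet.* 2, 408–421.
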